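# Perspective Envelopes for Multilinear Monomials on Order Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** For every acyclic digraph $G=(N,A)$ on $n$ nodes, we determine the convex hull of

$$\mathcal S_G=\{(x,z)\in[0,1]^n\times\mathbb R \mid x_i\le x_j\ \ \forall (i,j)\in A,\ \ z=x_1x_2\cdots x_n\}.$$

We give explicit inequalities in the original variables and a second-order cone formulation of size $O(n^3)$. For this monomial, branching on which variable is smallest ($n$ children) yields exactly the same relaxation as branching on the complete order ($n!$ children). As $n\to\infty$, it lowers the worst underestimation error from $1/e$ to about $0.130$.

We also classify the variable bounds that keep the problem tractable. If the bounds come from a fixed set $B$ of rationals, linear optimization over the hull to a prescribed accuracy takes polynomial time when $B$ has at most one positive and at most one negative element. For every other $B$ it is NP-hard, and in general the hull has no semidefinite formulation of polynomial size.

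**Keywords** Multilinear Monomial · Convex Envelope · Perspective Function · Order Polytope · Global Optimization

## 1 Introduction

Global solvers usually relax a product of variables over a box. For $f(x)=x_1\cdots x_n$ on the unit cube, the best such relaxation is [4, 17]

$$\max\Big\{0,\ \sum_i x_i-n+1\Big\}\le z\le \min_i x_i. \tag{1}$$

Hijazi [10] convexified $x_1x_2$ over a box cut by the dominance constraint $x_1\le x_2$, and proposed branching on dominance. On the unit square, his envelope is the perspective inequality $x_1^2\le z(1+x_1-x_2)$.

Repeated dominance branching produces a partial order on the variables. We ask what the envelope of a longer product is under such an order, and how much of the order is worth branching on.

The difficulty is one of size. The constraints $x_1\le x_i$ alone create $2^{n-1}-1$ edges through $(1,\dots,1)$ along which $f$ is strictly convex. A disjunctive formulation spends one perspective term on each.

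*Related Work.* For bilinear terms, envelopes are known over triangles [14], convex polygons [15] and nonconvex polygons [8]. These results reduce the problem to the edges of the domain, as does our Lemma 2. Santana and Dey [18] show that one quadratic equation over any polytope has a second-order cone representable hull, of possibly exponential size.

In higher degree, Kim, Tawarmalani and Richard [11] give a compact formulation for $f$ on $[l,u]^n$; see also [22]. Lee, Skipper and Speakman [12] describe the hull on nonnegative boxes with at most one positive lower bound. All these hulls are polytopes. Belotti [2] studies bounded monomials on a cone linking two variables, and obtains the lower envelope for $n=2$. Under precedence constraints, submodularity yields polyhedral envelopes [16, 20, 21]. This covers the concave envelope of $f$, but not the convex one.

We are not aware of an earlier formula or polynomial-size formulation for the convex envelope of $f$ under a general partial order. Section 2 gives both. The key observation is that the slope of the tangent to $t^k$ through a fixed point $(1,\beta)$ is a convex function of the degree $k$. Section 3 treats branching and other bounds. Unlike [10], our formula does not cover arbitrary boxes, and Theorem 5 shows that no compact semidefinite formulation can.

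## 2 The New Envelope

### 2.1 Background on perspective functions

For $a,w\ge0$ and an integer $k\ge1$, let

$$g_k(a,w)=\frac{a^k}{(a+w)^{k-1}},\qquad g_k(0,0)=0.$$

This is the perspective $\lambda\,(a/\lambda)^k$ at $\lambda=a+w$, so it is convex. For $k\ge2$, the constraint $g_k(a,w)\le\zeta$ is a three-dimensional power cone constraint. It can be written with $O(k)$ rotated second-order cones [3].

### 2.2 Notations

Let $N=\{1,\dots,n\}$, and let $G=(N,A)$ be acyclic. Its *order polytope* [19] is

$$\mathcal D_G=\{x\in[0,1]^n\mid x_i\le x_j\ \ \forall (i,j)\in A\}.$$

We write $\operatorname{vex}_G$ for the largest convex underestimator of $f$ on $\mathcal D_G$, and $\operatorname{cav}_G$ for the smallest concave overestimator. The set $\operatorname{conv}(\mathcal S_G)$ is the region between their graphs.

The indicator vector of $I\subseteq N$ is $\mathbf 1_I$. We put $\mathbf 1=\mathbf 1_N$ and $c(I)=\sum_{i\in I}c_i$.

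A set $I$ is an *ideal* if $(i,j)\in A$ and $j\in I$ imply $i\in I$. The *components* of a set are those of the subgraph it induces, ignoring directions. Components and intersections of ideals are ideals. For an ideal $I$ and $t\in[0,1]$, the point

$$p(I,t)=\mathbf 1-(1-t)\mathbf 1_I$$

lies in $\mathcal D_G$, and $f(p(I,t))=t^{|I|}$.

For $x\in\mathcal D_G$, each level set $L_\theta=\{i\mid x_i\le\theta\}$ is an ideal. Let $w_C$ be the measure of the set of $\theta\in[0,1]$ for which $C$ is a component of $L_\theta$. Then

$$\mathbf 1-x=\int_0^1\mathbf 1_{L_\theta}\,d\theta=\sum_C w_C\mathbf 1_C, \tag{2}$$

where sums over $C$ run over the sets with $w_C>0$. In particular, the vertices of $\mathcal D_G$ are the points $p(I,0)$. The envelope will depend on $x$ only through the $n$ numbers

$$w_k(x)=\sum_{|C|=k}w_C .$$

Finally, $T_r$ denotes the star with arcs $(r,i)$ for all $i\ne r$.

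### 2.3 The Convex Envelope

For $\beta\in[0,1]$ and real $k\ge1$, define

$$\phi_\beta(k)=\sup_{0\le t<1}\frac{\beta-t^k}{1-t}.$$

We have $\beta\le\phi_\beta(k)\le k$, $\phi_\beta(1)=\beta$ and $\phi_0=0$. By definition, $t^k\ge\beta-(1-t)\phi_\beta(k)$ on $[0,1]$. Taking $t=a/(a+w)$ gives $g_k(a,w)\ge\beta(a+w)-w\phi_\beta(k)$. Hence

$$\sum_k g_k(a_k,\omega_k)\ \ge\ \beta-\sum_k\omega_k\phi_\beta(k)\quad\text{if } a,\omega\in\mathbb R^n_+ \text{ and } \sum_k(a_k+\omega_k)\ge1. \tag{3}$$

**Lemma 1** *The function $\phi_\beta$ is convex and subadditive on $[1,\infty)$.*

*Proof* Assume $\beta>0$. The supremum can be restricted to $0<t^k<\beta$. Substituting $t^k=e^{-\sigma}$ gives

$$\phi_\beta(k)=\sup_{\sigma>-\ln\beta}\,(\beta-e^{-\sigma})\,h_\sigma(k),\qquad h_\sigma(k)=\frac1{1-e^{-\sigma/k}}.$$

With $s=\sigma/(2k)$,

$$h_\sigma'(k)=\frac1\sigma\Big(\frac{s}{\sinh s}\Big)^2,\qquad \frac{h_\sigma(k)}k=\frac1\sigma\cdot\frac{2s}{1-e^{-2s}}.$$

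The first expression decreases with $s$ and the second increases with $s$. So $h_\sigma$ is convex and $h_\sigma(k)/k$ is nonincreasing in $k$. Both properties pass to positive multiples and suprema, and the second implies subadditivity. □

We next identify the valid inequalities.

**Lemma 2** *Let $\beta\in[0,1]$ and $c\in\mathbb R^n$. Then $f(x)\ge\beta-c^\top(\mathbf 1-x)$ holds on $\mathcal D_G$ if and only if*

$$c(I)\ge\phi_\beta(|I|)\quad\text{for every nonempty ideal } I. \tag{4}$$

*Proof* Necessity follows by evaluating at the points $p(I,t)$.

Assume (4), take $x\in\mathcal D_G$, and put $\tau=f(x)$. By (2), $c^\top(\mathbf 1-x)\ge0$, so we may suppose that $\tau<\beta$. Let $t_C=\tau^{1/|C|}<1$, $\lambda_C=w_C/(1-t_C)$ and $\Lambda=\sum_C\lambda_C$. By (2),

$$x=\sum_C\lambda_C\,p(C,t_C)+(1-\Lambda)\mathbf 1.$$

If $\Lambda<1$, concavity of the geometric mean $f^{1/n}$ gives $\tau^{1/n}\ge\Lambda\tau^{1/n}+1-\Lambda$, which contradicts $\tau<1$. Hence $\Lambda\ge1$, and

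$$c^\top(\mathbf 1-x)=\sum_Cw_C\,c(C)\ge\sum_Cw_C\frac{\beta-\tau}{1-t_C}=\Lambda(\beta-\tau)\ge\beta-\tau. \qquad □$$

Let $\pi$ be a topological order of $G$, that is, a listing of $N$ in which all arcs point forward. Let $C_i$ be the component containing $i$ of the prefix of $\pi$ that ends at $i$. Define

$$c_i^{\pi,\beta}=\phi_\beta(|C_i|)-\sum_{K\text{ component of }C_i\setminus\{i\}}\phi_\beta(|K|). \tag{5}$$

This is Edmonds' greedy vector for the set function that sums $\phi_\beta$ over components, a form of Dilworth truncation [5, 16]. We prove what we need about it directly.

**Lemma 3** *The vector $c=c^{\pi,\beta}$ satisfies (4), with equality for every component of every prefix of $\pi$.*

*Proof* Relabel so that $\pi=(1,\dots,n)$. A component $C$ of a prefix equals $C_i$ for $i=\max C$. The components of $C_i\setminus\{i\}$ are components of $\{1,\dots,i-1\}$. The equalities therefore follow from (5) by induction on $i$.

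We prove (4) by induction on $|I|$. If $I$ is disconnected, apply the induction hypothesis to its components and use subadditivity.

If $I$ is connected, let $i=\max I$, so that $I\subseteq C_i$. Let $K_1,\dots,K_q$ be the components of $C_i\setminus\{i\}$. Each $K_j$ contains a neighbor of $i$. That neighbor precedes $i$, so it is the tail of an arc into $i$ and belongs to $I$. Thus $I\cap K_j$ is an ideal of some size $m_j$ with $1\le m_j\le|K_j|$. By convexity of $\phi_\beta$, the function

$$R(m_1,\dots,m_q)=\phi_\beta\Big(1+\sum_jm_j\Big)-\sum_j\phi_\beta(m_j)$$

is nondecreasing in each argument on $[1,\infty)^q$. Consequently,

$$c(I)=R(|K_1|,\dots,|K_q|)+\sum_jc(I\cap K_j)\ge R(m_1,\dots,m_q)+\sum_j\phi_\beta(m_j)=\phi_\beta(|I|). \qquad □$$

These lemmas give the envelope.

**Theorem 1** *For every acyclic $G$ and every $x\in\mathcal D_G$, with $w_k=w_k(x)$,*

$$
\begin{aligned}
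\operatorname{vex}_G(x)&=\max_{0\le\beta\le1}\Big\{\beta-\sum_{k=1}^n w_k\,\phi_\beta(k)\Big\}\\
&=\min\Big\{\sum_{k=1}^n\frac{a_k^k}{(a_k+w_k)^{k-1}}\ \Big|\ a\ge0,\ \sum_{k=1}^n(a_k+w_k)\ge1\Big\}.
\end{aligned}\tag{6}
$$

*Proof* Sort the coordinates of $x$ increasingly, breaking ties by a fixed topological order. The result is a topological order $\pi$ in which every $L_\theta$ is a prefix. By (2) and Lemma 3,

$$(c^{\pi,\beta})^\top(\mathbf 1-x)=\sum_kw_k\phi_\beta(k). \tag{7}$$

So every value in the maximum is at most $\operatorname{vex}_G(x)$, by Lemmas 2 and 3. It is also at most every value in the minimum, by (3). It remains to find $\beta$ and a feasible $a$ with

$$\operatorname{vex}_G(x)\le\sum_kg_k(a_k,w_k)=\beta-\sum_kw_k\phi_\beta(k). \tag{8}$$

Let $W=\sum_kw_k$.

*Case 1: $W\ge1$.* Take $\beta=0$ and $a=0$. Let $\mu=\max_i(1-x_i)\in(0,1]$. Then $x$ lies on the segment between $\mathbf 1-(\mathbf 1-x)/W$ and $\mathbf 1-(\mathbf 1-x)/\mu$. The first point is a convex combination of the points $p(C,0)$. The second lies in $\mathcal D_G$ and has a zero coordinate. Hence $\operatorname{vex}_G(x)\le0$.

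*Case 2: $W<1$ and $w_k=0$ for all $k\ge2$.* Take $\beta=1$ and $a=(1-W,0,\dots,0)$. Since $x=\sum_Cw_C\,p(C,0)+(1-W)\mathbf 1$, relation (8) holds with value $1-W$.

*Case 3: $W<1$ and $w_k>0$ for some $k\ge2$.* For $\beta\in[0,1)$, put $t_1=0$, and for $k\ge2$ let $t_k\in[0,1)$ solve

$$kt^{k-1}-(k-1)t^k=\beta.$$

The left side increases strictly from $0$ to $1$ on $[0,1]$. So $t_k$ increases continuously from $0$ towards $1$ with $\beta$. The tangent to $t^k$ at $t_k$ passes through $(1,\beta)$, which gives $\phi_\beta(k)=kt_k^{k-1}$ for $k\ge2$. Hence

$$t_k^k=\beta-(1-t_k)\phi_\beta(k)\qquad\text{for all }k\ge1.$$

Choose $\beta\in(0,1)$ as the unique solution of

$$\sum_k\frac{w_k}{1-t_k}=1. \tag{9}$$

By (2), $x$ is the convex combination of the points $p(C,t_{|C|})$ with weights $w_C/(1-t_{|C|})$. Therefore

$$\operatorname{vex}_G(x)\le\sum_k\frac{w_k\,t_k^k}{1-t_k}=\beta-\sum_kw_k\phi_\beta(k).$$

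This is (8) with $a_k=w_kt_k/(1-t_k)$. □

*Remark 1* The proof is also a separation procedure. Sort $x$, track the components of its level sets, and solve the monotone scalar equation (9) if Case 3 applies. Formula (5) then gives a hyperplane supporting the envelope at $x$.

*Remark 2* Suppose that the constraints are $x_i\le x_n$ for $i<n$. Then only $w_1$ and $w_n$ can be nonzero, and

$$\operatorname{vex}_G(x)=\frac{a^n}{(a+1-x_n)^{n-1}},\qquad a=\max\Big\{0,\ \sum_{i<n}x_i-(n-2)x_n\Big\}.$$

For $n=2$ this is the unit-square envelope of [10, 14].

### 2.4 The Concave Envelope

Dominance constraints do not improve the upper bound in (1). This is a special case of known results [16, 20]. We include the proof because its decomposition is used later.

**Theorem 2** *For $x\in\mathcal D_G$, $\operatorname{cav}_G(x)=\min_ix_i$.*

*Proof* The function $\min_ix_i$ is a concave overestimator of $f$. By (2), $x=\int_0^1p(L_\theta,0)\,d\theta$. The value of $f$ at $p(L_\theta,0)$ is $1$ if $\theta<\min_ix_i$ and $0$ otherwise, so its average is $\min_ix_i$. □

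### 2.5 The Convex Hull

**Theorem 3** *The set $\operatorname{conv}(\mathcal S_G)$ consists of the points $(x,z)\in\mathcal D_G\times\mathbb R$ with $z\le\min_ix_i$ and*

$$z\ge\beta-(c^{\pi,\beta})^\top(\mathbf 1-x)\quad\text{for all topological orders }\pi\text{ and all }\beta\in[0,1].$$

*It is also the projection of the following system, whose additional variables are $y^{rk}\in\mathbb R^n_+$ for $r,k\in N$, and $a,\omega,\zeta\in\mathbb R^n_+$:*

$$
\begin{aligned}
&\mathbf 1-x=\sum_{r,k}y^{rk},\qquad \sum_k(a_k+\omega_k)\ge1,\\
&y_i^{rk}\le y_r^{rk},\qquad \sum_jy_j^{rk}=k\,y_r^{rk} &&(i,r,k\in N),\\
&\sum_ky_i^{rk}\ge\sum_ky_j^{rk} &&(r\in N,\ (i,j)\in A),\\
&\omega_k=\sum_ry_r^{rk},\qquad g_k(a_k,\omega_k)\le\zeta_k &&(k\in N),\\
&\sum_k\zeta_k\le z\le x_i &&(i\in N).
\end{aligned}
$$

*The system has $O(n^3)$ variables and linear constraints, and $n-1$ power cones. In particular, the hull has a second-order cone formulation of size $O(n^3)$.*

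*Proof* The first description follows from Lemmas 2 and 3, equation (7), and Theorems 1 and 2.

Let $(x,z)$ lie in the hull. Choose an element $r(C)$ in each $C$ with $w_C>0$. Let $y^{rk}$ be the sum of the vectors $w_C\mathbf 1_C$ with $r(C)=r$ and $|C|=k$. Then $\omega=w(x)$. A minimizer $a$ in (6), with $\zeta_k=g_k(a_k,\omega_k)$, completes a solution.

Conversely, take a solution of the system. It satisfies $x\in\mathcal D_G$ and $z\le\min_ix_i$. Choose $\beta$ and $c=c^{\pi,\beta}$ with $\operatorname{vex}_G(x)=\beta-c^\top(\mathbf 1-x)$.

Fix $r$ and put $y=\sum_ky^{rk}$. The point $\mathbf 1-y$ belongs to both $\mathcal D_G$ and $\mathcal D_{T_r}$. Let $c'$ be the vector (5) for the star $T_r$, the same $\beta$, and a topological order of $T_r$ that sorts $\mathbf 1-y$. Every nonempty level set $L$ of $\mathbf 1-y$ is an ideal of $G$ and is connected in $T_r$. Lemma 3, applied to both graphs, gives

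$$c(L)\ge\phi_\beta(|L|)=c'(L).$$

Integrating over the level sets gives $c^\top y\ge c'^\top y$.

The vector $y^{rk}$ is $y_r^{rk}$ times a point of the polytope $\{v\in[0,1]^n\mid v_r=1,\ \sum_iv_i=k\}$. The vertices of this polytope are the indicators of the $k$-sets containing $r$, and these sets are ideals of $T_r$. Thus $c'^\top y^{rk}\ge y_r^{rk}\phi_\beta(k)$.

Summing over $k$ and $r$ gives $c^\top(\mathbf 1-x)\ge\sum_k\omega_k\phi_\beta(k)$. By (3),

$$\operatorname{vex}_G(x)\le\beta-\sum_k\omega_k\phi_\beta(k)\le\sum_kg_k(a_k,\omega_k)\le z. \qquad □$$

## 3 Computational Impact

### 3.1 Branching on dominance

For $x\in[0,1]^n$, let $x_{(1)}\le\dots\le x_{(n)}$ be the sorted coordinates, and put $x_{(n+1)}=1$. Let $E(x)$ be the value of (6) with $w_k=x_{(k+1)}-x_{(k)}$. By Theorem 1, $E$ is the envelope on each of the $n!$ totally ordered simplices. The union of their hulls is

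$$\mathcal U=\{(x,z)\in[0,1]^n\times\mathbb R\mid E(x)\le z\le\min_ix_i\}.$$

This is the relaxation reached once all pairs of variables have been compared.

**Theorem 4** *Let $n\ge2$.*

1. *We have $\operatorname{vex}_G\le E$ on $\mathcal D_G$, with equality throughout if and only if $G$ has a single source.*
2. *We have $\mathcal U=\bigcup_{r=1}^n\operatorname{conv}(\mathcal S_{T_r})$, and $\mathcal U$ is not a union of fewer than $n$ sets of the form $\operatorname{conv}(\mathcal S_G)$.*
3. *The maximum of $f-E$ on $[0,1]^n$ is at most*
$$\kappa=\max_{0<s<1}\,(1-s)\,s^{1/(1-s)}\approx0.1303,$$
*and it tends to $\kappa$ as $n\to\infty$.*

*Proof* 1. Each $x\in\mathcal D_G$ lies in a totally ordered simplex contained in $\mathcal D_G$, so $\operatorname{vex}_G(x)\le E(x)$.

If $r$ is the only source, following arcs backwards from any node leads to $r$. Every nonempty ideal is then connected, so $w_k(x)=x_{(k+1)}-x_{(k)}$ and equality holds. If $r\ne r'$ are sources, take $x=p(\{r,r'\},1/2)$. Cases 1 and 3 in the proof of Theorem 1 give $\operatorname{vex}_G(x)=0$ and $E(x)=1/4$.

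2. The equality follows from part 1. In any other such union, each graph must have a single source, again by part 1. A domain with single source $r$ contains $p(\{r'\},0)$ only for $r'=r$. So $n$ domains are needed to cover the cube.

3. On $\mathcal D_{T_r}$, put $s=x_r$ and $P=\prod_{i\ne r}x_i$, and let

$$\ell(x)=s\exp\Big(-\frac1s\sum_{i\ne r}(1-x_i)\Big),$$

with $\ell=0$ when $s=0$. This is a perspective of the exponential, so it is convex. For $0<s\le x_i\le 1$,

$$\frac{\ln x_i}{s}\le-\frac{1-x_i}{s}\le-\frac{1-x_i}{x_i}\le\ln x_i.$$

Hence $sP^{1/s}\le\ell\le f$, and so $\ell\le\operatorname{vex}_{T_r}=E$. For $0<s<1$ we obtain

$$f-E\le s(P-P^{1/s})\le(1-s)s^{1/(1-s)},$$

because the middle expression is largest at $P=s^{s/(1-s)}$. For $s\in\{0,1\}$ the error is zero.

For the limit, let $s$ attain $\kappa$, and define $\sigma$ by $e^{-\sigma}=s^{s/(1-s)}$. For large $n$, take $x_r=s$ and $x_i=1-\sigma/n$ for $i\ne r$. The choice $a=(0,\dots,0,s)$ in (6) gives

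$$E(x)\le \frac{s^n}{(s+\sigma/n)^{n-1}}\longrightarrow se^{-\sigma/s},$$

while $f(x)\to se^{-\sigma}$. These limits differ by $\kappa$. □

The lower bound in (1) has worst error $(1-1/n)^n$ [1]. This error is attained at $(1-1/n)\mathbf 1$, which belongs to every $\mathcal D_G$. Table 1 compares the three relaxations.

**Table 1** Worst underestimation error on the unit cube

| Relaxation | Regions | Error as $n\to\infty$ |
|---|---|---|
| Box envelope (1) | $1$ | $1/e\approx0.368$ |
| Branch on the smallest variable | $n$ | $\kappa\approx0.130$ |
| Branch on the complete order | $n!$ | $\kappa\approx0.130$ |

### 3.2 Other variable bounds

Fix a nonempty set $B\subseteq\mathbb Q$. An instance of $\mathrm{OPT}(B)$ consists of an acyclic $G$, bounds $l_i,u_i\in B$, and rational data $c_0$, $c$ and $\varepsilon>0$, all written in binary. The task is to compute, within $\varepsilon$,

$$\min\{c_0f(x)+c^\top x\mid l_i\le x_i\le u_i\ \ \forall i,\ \ x_i\le x_j\ \ \forall(i,j)\in A\}.$$

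We assume that the feasible set is nonempty. This problem is linear optimization over the corresponding convex hull. We begin with the unit cube.

**Lemma 4** *For rational $c$, the minimum of $f(x)+c^\top(\mathbf 1-x)$ over $\mathcal D_G$ can be computed within $\varepsilon$ in polynomial time.*

*Proof* For $r\in N$, let $Q_r\subset\mathbb R^2$ be the convex hull of the points $(|I|,c(I))$, where $I$ ranges over the ideals containing $r$. Minimizing $c(I)-\mu|I|$ over these ideals is a linear program on the face $x_r=0$ of $\mathcal D_G$.

We trace the lower boundary of $Q_r$ by the chord method [6]. Its ends come from the smallest ideal containing $r$ and from $N$. For two consecutive known points, solve the linear program with $\mu$ equal to the slope of their chord. This either certifies the chord or yields a boundary point with a new abscissa. There are at most $n$ abscissae, so $2n$ programs suffice.

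Let $\mathcal F$ be the family of at most $n^2$ ideals found for all $r$. Put

$$m=\min_{I\in\mathcal F}c(I),\qquad \beta=\min_{I\in\mathcal F}\ \min_{0\le t\le1}\ \{t^{|I|}+(1-t)c(I)\}.$$

Note that $m$ is the minimum of $c(I)$ over all nonempty ideals. If $m\le0$, then (2) shows that the objective is at least $m$, and this value is attained at some $p(I,0)$.

If $m>0$, then $\beta\in[0,1]$ and $c(I)\ge\phi_\beta(|I|)$ for all $I\in\mathcal F$. The epigraph of $\phi_\beta$ is convex by Lemma 1, so it contains every $Q_r$. By Lemma 2, $\beta$ is the optimum. It is the least of at most $n^2$ univariate convex minima, which bisection approximates in polynomial time. □

We use two published results.

- **(P)** Let $\mathcal J$ be the family of ideals of a digraph that contain one given set and avoid another. A rational submodular function on $\mathcal J$, computable in polynomial time, can be minimized in polynomial time over the members of odd cardinality, and likewise over those of even cardinality ([9, Section 10.4]; see also [7]).
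- **(C)** Every semidefinite extended formulation of the correlation polytope $\operatorname{conv}\{bb^\top\mid b\in\{0,1\}^q\}$ uses matrices of order $2^{\Omega(q^{2/13})}$ [13].

**Theorem 5** *If $B$ has at most one positive and at most one negative element, then $\mathrm{OPT}(B)$ is solvable in polynomial time.*

*Otherwise $\mathrm{OPT}(B)$ is NP-hard. Moreover, for infinitely many $n$ there are instances whose hull needs matrices of order $2^{\Omega(n^{1/13})}$ in every semidefinite extended formulation. Both lower bounds hold even when all variables share the same interval.*

*Proof of the first part* Let $B\subseteq\{l,0,u\}$ with $l<0<u$. Propagate the bounds so that $l_i\le l_j$ and $u_i\le u_j$ on every arc $(i,j)$. Substitute out the fixed variables, whose arcs are now implied by the bounds. Each remaining interval is $[l,0]$, $[0,u]$ or $[l,u]$. We may assume that some variable remains and that $c_0\ne0$.

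Let $\mathcal J$ be the family of ideals containing every $i$ with $u_i=0$ and no $i$ with $l_i=0$. For $J\in\mathcal J$, the *cell* $X_J$ consists of the feasible points that are nonpositive on $J$ and nonnegative elsewhere. A feasible $x$ lies in the cell of $J=\{i\mid x_i<0\text{ or }u_i=0\}$.

Let $v^J$ equal $l$ on $J$ and $u$ elsewhere. The substitution $x_i=v_i^J\xi_i$ turns $X_J$ into an order polytope: arcs inside $J$ are reversed, and arcs leaving $J$ are deleted. The objective becomes $\gamma_Jf(\xi)$ plus a linear function, where $\gamma_J=c_0f(v^J)$.

We compute three upper bounds on the optimum, omitting any that is undefined.

- **(a)** The best value among feasible points with a zero coordinate. This takes $n$ linear programs.
- **(b)** The best value among the points $v^J$ with $\gamma_J<0$. This sign condition prescribes the parity of $|J|$, and the value at such a point is $-|c_0|\,|l|^{|J|}u^{n-|J|}+c^\top v^J$. On all of $\mathcal J$, this expression is a concave function of $|J|$ plus a modular function. It is therefore submodular, and (P) applies.
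- **(c)** The best value on one cell $X_{\bar J}$ containing a feasible minimizer $\bar x$ of $c^\top x$, provided that $\gamma_{\bar J}>0$. Lemma 4 applies.

We claim that one of these is the optimum. Suppose that (a) is not, so that no optimal point has a zero coordinate. Let $x^*\in X_J$ be optimal.

If $\gamma_J<0$, the decomposition in the proof of Theorem 2 shows that some $\xi\in\{0,1\}^n$ in this cell is also optimal. It must be $\xi=\mathbf 1$, so (b) is the optimum.

If $\gamma_J>0$ and $J\ne\bar J$, then $x_i^*\bar x_i\le0$ for some $i$. The segment from $x^*$ to $\bar x$ thus contains a point $x'$ with $f(x')=0$. Its value is

$$c^\top x'\le c^\top x^*<c_0f(x^*)+c^\top x^*,$$

a contradiction. So $\gamma_J>0$ forces $J=\bar J$, and (c) is the optimum.

*Proof of the second part* Now $B$ contains numbers $b\neq0$ and $\rho b$ with $0<\rho<1$. After dividing the variables by $b$, and reversing the arcs if $b<0$, we may work on $[\rho,1]^n$.

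Take an instance $(H,q)$ of the clique problem, with vertex set $V$. Let $N$ consist of the vertices and edges of $H$, with an arc from each vertex to each edge containing it. Put $k=q+\binom q2$; we may assume $k\le n$. An ideal of size at least $k$ contains at least $q$ vertices. It contains exactly $q$ only if it consists of a $q$-clique and its edges. Call such a set a *clique ideal*.

Put $s=(\mathbf 1-x)/(1-\rho)$ and

$$\psi(j)=\rho^j-\rho^k+\rho^k(1-\rho)(j-k).$$

This function is strictly convex and vanishes at $k$ and $k+1$. It is therefore positive at all other integers, and $\psi(j)\ge\psi(k-1)=\rho^{k-1}(1-\rho)^2$ for integers $j<k$. Consider the affine functions of $(x,z)$

$$\Psi=z-\rho^k+\rho^k(1-\rho)\Big(\sum_{i\in N}s_i-k\Big),\qquad h=\sum_{i\in V}s_i-q.$$

When $z=f(x)$, the function $\Psi$ is multilinear in $s$, so

$$\Psi=\sum_{S\subseteq N}\psi(|S|)\prod_{i\in S}s_i\prod_{i\notin S}(1-s_i).$$

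By (2), applied to $\mathbf 1-s$, a feasible $s$ is a convex combination $\sum_j\lambda_j\mathbf 1_{I_j}$ of distinct nested ideals. We have $s_i\ge\lambda_j$ on $I_j$ and $1-s_i\ge\lambda_j$ off $I_j$. Hence

$$\Psi\ge\psi(|I_j|)\,\lambda_j^n\ge0\quad\text{for every }j. \tag{10}$$

Set $\eta=1/(2n(q+1))$ and $\delta=\psi(k-1)\eta^n/(q+1)$, and minimize $\Psi+\delta h$. If $H$ has a $q$-clique, its clique ideal gives the value $0$.

Suppose that $H$ has no $q$-clique. Points with $h\ge1/2$ have value at least $\delta/2$. For a point with $h<1/2$, let $\Lambda$ be the total weight of the ideals $I_j$ of size less than $k$. Then $h\ge1-(q+1)\Lambda$, so $\Lambda>1/(2(q+1))$. There are at most $n$ such ideals, so one has weight at least $\eta$. By (10), $\Psi\ge(q+1)\delta$. Since $h\ge-q$, the value is at least $\delta$.

Thus accuracy $\varepsilon=\delta/5$ decides the clique instance. All data have polynomial encoding length, which proves NP-hardness.

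Finally, let $H$ be the complete graph on $2q$ vertices, so that $n=q(2q+1)$. Intersect the hull with the affine space $\Psi=h=0$. By (10), the equation $\Psi=0$ forces $s$ to be a convex combination of ideals of size $k$ or $k+1$. The equation $h=0$ then leaves exactly the convex hull of the clique ideals.

Project onto $q$ fixed vertices and the edges among them. Every subset of these vertices extends to a $q$-clique using the other $q$ vertices, so the image is the correlation polytope. Affine sections and projections do not increase the order of a semidefinite formulation. The bound now follows from (C). □

In particular, fix a common interval $[l,u]$ with rational $l<u$. Unless $\mathrm P=\mathrm{NP}$, the problem on this interval is polynomial exactly when $0\in[l,u]$. Without dominance constraints, every common interval admits a compact formulation [11].

## 4 Conclusion

On the unit cube, the convex envelope of a product under any partial order is determined by the component sizes of the level sets of $x$. It can be separated by sorting and solving one scalar equation, and modeled with $n-1$ power cones. Once the smallest variable is known, further dominance branching does not tighten the hull of the monomial. Optimization over the hull remains polynomial on common intervals containing zero, and is NP-hard on all other nondegenerate ones.

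These results concern a single monomial. Their effect on solver performance for models with many terms remains to be tested.
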